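# Odd Squares and Near Balance: A Short Proof of the Optimality of Two-Level Designs with Treatment Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-level design satisfies a treatment cardinality constraint (TCARD) if every run activates the same number of factors. The main theorem of Xie, Lekivetz and Deng (2026) identifies the nearly balanced TCARDs as the sequential minimizers of $B_1$ and $B_2$, the first two components of the generalized word-length pattern. In this work, we prove that theorem by two differences of squares. They convert each criterion into a sum of squares of odd integers, and near balance says exactly that these integers are all $\pm1$. No convexity, majorization or graph theory is used. We also show that the original statement needs the proviso that a nearly balanced design exists, while our identities hold for all parameters. Finally, we give a short counting proof of the accompanying existence conditions and correct one boundary case.

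**Keywords:** Experimental Design; Generalized Word-Length Pattern; Nearly Balanced Incomplete Block Design; Treatment Cardinality Constraint.

## 1 Introduction

Screening experiments often limit the number of factors that can be used together. A well in a biological assay holds only a few compounds (Smucker et al., 2025), and a prompt for a language model accommodates only a few instructions (Xie et al., 2026). The experimenter must then spread a fixed number of activations over the factors, and over their pairs, so that aliasing is small.

Formally, let $\mathcal D(n,2^p,k)$ be the set of matrices $\mathbf X=(x_{ij})\in\{0,1\}^{n\times p}$ with

$$
\sum_{j=1}^p x_{ij}=k,\qquad i=1,\dots,n. \tag{1}
$$

Its members are called TCARDs. We take $n\ge1$, $1\le k\le p$ and $p\ge2$, the case $p=1$ being trivial.

A TCARD is the incidence matrix of a block design, and the relevant notion of balance comes from that literature. Cheng and Wu (1981) introduced nearly balanced incomplete block designs, and Jacroux and Seely (1980) gave closely related sufficient conditions for $(M,S)$-optimality. For equireplicate designs, Morales (n.d.) characterized 2-concurrence designs by equality in a lower bound on an imbalance measure. Settings where the most even concurrence pattern is unavailable were studied by Morgan and Srivastav (2000). For factorial designs satisfying (1), the bounds of Smucker et al. (2025, Theorem 1) include the sharp lower bound on $B_1$.

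Xie et al. (2026, Theorem 2) connected near balance to both $B_1$ and $B_2$, and theirs is the only proof of this result that we know. It reduces the criteria to sums of squared counts, evaluating a cross term along the way. It then applies a convexity lemma for integers with a fixed sum, first to the replications and then to each row of concurrences. Lastly, it appeals to a graph-theoretic theorem to assert that all the row minima can be attained together. That theorem gives only necessary conditions in general, and the assertion can fail.

Our contributions are as follows. (1) We prove the optimality theorem with one displayed calculation for each criterion. The only inequality is that an odd square is at least one. (2) We show that this covers every parameter triple for which the original statement is true, and that the same identity ranks designs for the remaining triples. (3) We derive the existence conditions of Xie et al. (2026, Theorem 1) without information matrices or the Erdős–Gallai theorem. The optimality proof does not use these conditions.

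Section 2 introduces the notation, with the optimality theorem in Section 2.1 and the existence conditions in Section 2.2. Section 3 compares the arguments. Complete proofs are in the Appendix.

## 2 Algebraic Structure of Nearly Balanced Designs

For $\mathbf X\in\mathcal D(n,2^p,k)$, the *replications* and *concurrences* are

$$
r_j=\sum_i x_{ij},\qquad \lambda_{j\ell}=\lambda_{\ell j}=\sum_i x_{ij}x_{i\ell}\quad(j\ne\ell).
$$

Each run contains $k$ factors, and each run containing factor $j$ contains $k-1$ others. Hence

$$
\sum_j r_j=nk,\qquad \sum_{\ell:\,\ell\ne j}\lambda_{j\ell}=(k-1)r_j. \tag{2}
$$

Under the $\pm1$ coding of the levels, the column sums and column inner products are

$$
J_j=2r_j-n,\qquad J_{j\ell}=4\lambda_{j\ell}-2r_j-2r_\ell+n.
$$

The first two components of the generalized word-length pattern (Tang and Deng, 1999) are

$$
B_1(\mathbf X)=\frac1{n^2}\sum_jJ_j^2,\qquad B_2(\mathbf X)=\frac1{2n^2}\sum_{j\ne\ell}J_{j\ell}^2,
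$$

where $\sum_{j\ne\ell}$ always runs over ordered pairs. Write

$$
f=\Big\lfloor\frac{nk}{p}\Big\rfloor,\qquad a_j=\Big\lfloor\frac{(k-1)r_j}{p-1}\Big\rfloor .
$$

By (2), these are the integer parts of the mean replication and of the mean concurrence of factor $j$.

**Definition 1** (Cheng and Wu, 1981; Xie et al., 2026). A TCARD is *nearly balanced* if it satisfies both of the following.

- **(NB1)** Every $r_j$ is $f$ or $f+1$.
- **(NB2)** For each $j$, the numbers $\lambda_{j\ell}$, $\ell\ne j$, differ by at most one.

If integers differ by at most one, the smallest is the integer part of their mean. Thus NB2 holds exactly when every $\lambda_{j\ell}$ is $a_j$ or $a_j+1$.

### 2.1 Optimality of Nearly Balanced TCARDs

We measure each count from the midpoint of its two permitted values. Doubling gives the odd integers

$$
u_j=2r_j-2f-1,\qquad u_{j\ell}=2\lambda_{j\ell}-2a_j-1 .
$$

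Define the *defects*

$$
\Delta_1(\mathbf X)=\sum_j(u_j^2-1),\qquad \Delta_2(\mathbf X)=\sum_{j\ne\ell}(u_{j\ell}^2-1).
$$

An odd integer $u$ has $u^2\ge1$, with equality exactly when $u=\pm1$. Therefore

$$
\Delta_1,\Delta_2\ge0,\qquad \Delta_1=0\iff\text{NB1},\qquad \Delta_2=0\iff\text{NB2}. \tag{3}
$$

**Theorem 1** (Optimality for $B_1$ and $B_2$). *There are constants $c_1,c_2$, depending only on $(n,p,k)$, with the following properties.*

*(i) Every $\mathbf X\in\mathcal D(n,2^p,k)$ has $n^2B_1(\mathbf X)=c_1+\Delta_1(\mathbf X)$. A design minimizes $B_1$ if and only if it satisfies NB1.*

*(ii) Every $\mathbf X$ satisfying NB1 has $n^2B_2(\mathbf X)=c_2+2\Delta_2(\mathbf X)$. Among these designs, $B_2\ge c_2/n^2$, with equality if and only if NB2 holds. In particular, whenever a nearly balanced design exists, the minimizers of $B_2$ subject to NB1 are exactly the nearly balanced designs.*

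The idea is that the totals in (2) allow the counts to be measured from a new origin without changing any comparison between designs. The proof is in Appendix A.1.

Xie et al. (2026) state the last conclusion without the existence proviso. Adding it loses nothing. The designs satisfying NB1 form a finite nonempty set, so one of them minimizes $B_2$. If the original statement holds for $(n,p,k)$, that minimizer is nearly balanced. Theorem 1 therefore proves the original statement for every triple for which it is true. The next example shows that it is false for some triples, and that the identity in (ii) can still determine the optimum.

**Example 1** (An optimal design that is not nearly balanced). Let $(n,p,k)=(7,5,3)$. Under NB1 we may take the replications to be $(4,4,4,4,5)$, and every $a_j$ is 2. By (2), each of the first four factors has four concurrences with sum 8, so NB2 would force all of them to equal 2. The concurrences of factor 5 would then sum to 8, whereas (2) requires 10. Hence no nearly balanced design exists.

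More precisely, some $\lambda_{j5}$ is at least 3, so that factor $j$ also has a concurrence of at most 1. Such a pair contributes at least 8 to $\Delta_2$ in each order, giving $\Delta_2\ge16$. The design with runs

$$
125,\quad134,\quad135,\quad145,\quad234,\quad235,\quad245
$$

has $\lambda_{12}=1$, $\lambda_{15}=\lambda_{25}=3$, and all other concurrences equal to 2. Its defect is 16. By Theorem 1(ii), it minimizes $B_2$ subject to NB1, with $B_2=50/49$.

### 2.2 Existence of Nearly Balanced TCARDs

We next consider when the bound in Theorem 1(ii) can be attained. Following Xie et al. (2026), put

$$
s=p-(nk-pf),\qquad \kappa=\Big\lfloor\frac{(k-1)f}{p-1}\Big\rfloor,\qquad \omega=(\kappa+1)(p-1)-(k-1)f .
$$

Then $1\le s\le p$ and $1\le\omega\le p-1$. Under NB1, exactly $s$ factors have replication $f$.

**Proposition 1** (Existence conditions).

*(A) Type I, $\omega\ge k-1$. If a nearly balanced design exists, then some simple graph on $p$ vertices has $s$ vertices of degree $p-\omega-1$ and $p-s$ vertices of degree $p-\omega+k-2$. Moreover,*

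$$
s(\omega-s+1)\le(p-s)(\omega-k+1).
$$

*(B) Type II, $\omega<k-1$. If a nearly balanced design exists, then $s\ge\omega+1$, and both $\omega s$ and $(p-s)(p-k+\omega-s)$ are even. If also $s<p$, then $s\le p-k+\omega$.*

*(C) For $k=2$, a nearly balanced design exists for every $n$ and is of Type I. For $k=p-1$, one is obtained by omitting the factors as equally often as possible.*

This is Theorem 1 of Xie et al. (2026), which follows Cheng and Wu (1981), with the condition $s<p$ added to the last claim of (B). The proof is in Appendix A.2. The added condition is necessary.

**Example 2** (Equal replication in Type II). For $(n,p,k)=(4,6,3)$, the runs $123,\ 145,\ 246,\ 356$ have all replications equal to 2 and all concurrences in $\{0,1\}$. The design is nearly balanced and has $\omega=1<k-1$. However, $s=6$ exceeds $p-k+\omega=4$.

## 3 Discussion

The proof of Theorem 1 shares one essential input with that of Xie et al. (2026), namely the totals (2) together with the symmetry of the concurrences. They use this input to evaluate a cross term and reduce $B_2$ to $\sum\lambda_{j\ell}^2$. This leaves a constrained integer minimization, with its equality case, to be solved for each factor. We use the same input to move the origin directly to $a_j+\tfrac12$. No cross term has to be evaluated, and both the bound and its equality case can be read off term by term.

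The elementary inequality involved is not new. With $u=2t-1$, it reads $t(t-1)\ge0$, a standard device in design theory that is developed systematically by Cameron and Soicher (2007). Our contribution is to use it to express $B_1$ and $B_2$ exactly through the defects, which shortens the proof and separates optimality from existence. We do not determine the minimum of $\Delta_2$ for general $(n,p,k)$. Deciding whether it is zero includes the existence problem for balanced incomplete block designs.

## References

Cameron, P. J. and Soicher, L. H. (2007). Block intersection polynomials. *Bulletin of the London Mathematical Society*, 39, 559–564.

Cheng, C.-S. and Wu, C.-F. (1981). Nearly balanced incomplete block designs. *Biometrika*, 68, 493–500.

Jacroux, M. and Seely, J. (1980). Some sufficient conditions for establishing (M,S)-optimality. *Journal of Statistical Planning and Inference*, 4, 3–11.

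Morales, L. B. (n.d.). A theorem on 2-concurrence designs. Available at aw.iimas.unam.mx/lbm/A_theorem.pdf.

Morgan, J. P. and Srivastav, S. K. (2000). On the type-1 optimality of nearly balanced incomplete block designs with small concurrence range. *Statistica Sinica*, 10, 1091–1116.

Smucker, B. J., Wright, S. E., Williams, I., Page, R. C., Kiss, A. J., Silwal, S. B., Weese, M., and Edwards, D. J. (2025). Large row-constrained supersaturated designs for high-throughput screening. Cited from the preprint, arXiv:2407.06173.

Tang, B. and Deng, L.-Y. (1999). Minimum $G_2$-aberration for nonregular fractional factorial designs. *The Annals of Statistics*, 27, 1914–1926.

Xie, K., Lekivetz, R., and Deng, X. (2026). TCARD: Nearly balanced two-level designs with treatment cardinality constraints with an application to LLM prompt engineering. arXiv:2605.21408.

## Appendix

### A.1 Proof of Theorem 1

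We compare two designs $\mathbf X$ and $\mathbf X'$, marking the quantities of the second with primes.

**Part (i).** The differences $d_j=r_j'-r_j$ sum to zero by (2). Since $J_j-u_j=J_j'-u_j'=2f+1-n$ does not depend on $j$,

$$
n^2(B_1'-B_1)=2\sum_jd_j(J_j'+J_j)=2\sum_jd_j(u_j'+u_j)=\Delta_1'-\Delta_1 .
$$

The outer equalities are differences of squares, because $J_j'-J_j=u_j'-u_j=2d_j$. Thus $n^2B_1-\Delta_1$ is a constant $c_1$.

A design satisfying NB1 always exists: write $1,\dots,p$ repeatedly, and cut the first $nk$ terms into $n$ consecutive runs of $k$ factors. Part (i) now follows from (3).

**Part (ii).** Let both designs satisfy NB1. By (2), their replications agree up to order. Relabeling factors changes neither $B_2$ nor $\Delta_2$, so assume $r_j'=r_j$, and hence $a_j'=a_j$, for all $j$.

The differences $d_{j\ell}=\lambda_{j\ell}'-\lambda_{j\ell}$ have zero row sums by (2), and zero column sums by symmetry. The quantity

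$$
J_{j\ell}-2u_{j\ell}=J_{j\ell}'-2u_{j\ell}'=(4a_j+2+n-2r_j)-2r_\ell
$$

is a function of $j$ plus a function of $\ell$, so its sum against $d_{j\ell}$ vanishes. Consequently,

$$
n^2(B_2'-B_2)=2\sum_{j\ne\ell}d_{j\ell}(J_{j\ell}'+J_{j\ell})=4\sum_{j\ne\ell}d_{j\ell}(u_{j\ell}'+u_{j\ell})=2(\Delta_2'-\Delta_2).
$$

The outer equalities are again differences of squares, with $J_{j\ell}'-J_{j\ell}=4d_{j\ell}$ and $u_{j\ell}'-u_{j\ell}=2d_{j\ell}$. Thus $n^2B_2-2\Delta_2$ is a constant $c_2$ on the designs satisfying NB1, and part (ii) follows from (3). ∎

### A.2 Proof of Proposition 1

For (A) and (B), take a nearly balanced design. Call a factor *low* if its replication is $f$, and *high* otherwise. By (2), the symmetric array $\mu_{j\ell}=\kappa+1-\lambda_{j\ell}$, $j\ne\ell$, has row sum $\omega$ at a low factor and $\omega-k+1$ at a high factor.

Each row consists of $p-1$ integers that differ by at most one, and its sum has absolute value at most $p-1$. Its nonzero entries therefore all equal the sign of that sum. Let $H$ be the graph joining $j$ and $\ell$ when $\mu_{j\ell}\ne0$, a variant of the graphs used by Cheng and Wu (1981) and Xie et al. (2026). Low vertices have degree $\omega$, and high vertices have degree $|\omega-k+1|$.

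**(A) Type I.** The complement of $H$ has the stated degrees. In $H$, each low vertex has at least $\omega-(s-1)$ high neighbors, and each high vertex has at most $\omega-k+1$ low neighbors. Counting the edges between the two classes gives the inequality.

**(B) Type II.** Low rows of $\mu$ are nonnegative and high rows are nonpositive, so by symmetry no edge joins the two classes. The $s\ge1$ low vertices thus form an $\omega$-regular graph. Hence $s\ge\omega+1$ and $\omega s$ is even.

If $s<p$, the complement of the graph on the high vertices is regular of degree

$$
(p-s-1)-(k-1-\omega)=p-k+\omega-s.
$$

This degree is nonnegative, and its product with $p-s$ is even. If $s=p$, the product is zero.

**(C) The cases $k=2$ and $k=p-1$.** For $k=2$, write $n=q\binom p2+m$ with $0\le m<\binom p2$. Use every pair $q$ times, and add the edges of a simple graph with $m$ edges whose sum of squared degrees is smallest. All concurrences are $q$ or $q+1$, so NB2 holds.

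NB1 follows from a standard edge exchange. If $\deg v\ge\deg w+2$, then $v$ has a neighbor $z\ne w$ that is not adjacent to $w$. Replacing $vz$ by $wz$ lowers the sum of squared degrees by $2(\deg v-\deg w-1)>0$, a contradiction. The design is of Type I because $\omega\ge1=k-1$.

For $k=p-1$, we use the construction of Xie et al. (2026). Omit factor $j$ from $m_j$ runs, where the $m_j$ sum to $n$ and differ by at most one. Then $r_j=n-m_j$ and $\lambda_{j\ell}=n-m_j-m_\ell$, which give NB1 and NB2. ∎
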